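# Learning Gaussian Quantum States One Copy at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many copies are needed to learn an $m$-mode bosonic Gaussian state of energy at most $E$ without quantum memory. Gaussian measurements are known to require $\Omega(\log\log E)$ copies, while entangled non-Gaussian measurements remove the dependence on $E$. We settle the case of arbitrary adaptive single-copy measurements: for every fixed $m$, the sample complexity at constant accuracy is $\Theta(\log\log E)$, and the lower bound already holds for pure states of one mode. For growing $m$, we determine the coefficient of $\log\log E$ to within a factor $O(\log m)$. The lower bounds rest on a weighted Fourier restriction estimate for the parabola, which holds for every measurement. We also identify an exception. Pure states with zero mean can be learned from $O(m^3/\epsilon^2)$ repetitions of one fixed single-copy measurement, at any energy. Consequently, two-copy measurements learn all pure Gaussian states with no dependence on $E$.

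## 1 INTRODUCTION

Gaussian states are the quantum counterparts of Gaussian distributions. They describe laser, thermal and squeezed light, and learning them is a basic task in quantum sensing, communication and photonic computing (Serafini, 2017). A Gaussian distribution on $\mathbb R^m$ can be learned to total variation distance $\epsilon$ from $O(m^2/\epsilon^2)$ samples, whatever its mean and covariance (Ashtiani et al., 2020). In the quantum problem, the learner must also choose its measurements. The uncertainty principle forces these to add noise, and the noise can hide a narrow direction of the state. The possible narrowness is governed by the energy $E$.

In this paper, we ask whether the sample complexity can be made independent of $E$ by a learner that measures one copy at a time. The learner may use any measurement, chosen in any way from earlier outcomes. Its only restriction is that it stores no quantum information between copies.

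### 1.1 Related Work

The first trace-distance guarantees for Gaussian states were polynomial in $E$ (Mele et al., 2024), and polynomial dependence is unavoidable for non-adaptive Gaussian measurements (Chen et al., 2026c). Using adaptive Gaussian measurements, Bittel et al. (2025) reduced the number of copies to
$$O\big(m^3/\epsilon^2+(m+\log\log\log E)\log\log E\big).$$

The closest work to ours is that of Chen et al. (2026a). They proved that a $\log\log E$ dependence is necessary for *Gaussian* measurements, and gave a tradeoff between energy and rounds of adaptivity in that model. They also showed that highly entangled non-Gaussian measurements learn pure states from $O(m^2/\epsilon^2)$ copies. Chen et al. (2026b) obtained an energy-independent bound for mixed states as well, again by measuring many copies jointly.

These results leave open whether joint measurements are needed, or whether non-Gaussianity is enough. There is evidence for the second possibility. The canonical phase measurement acts on a single copy, and learns a squeezed state of one mode with no dependence on $E$ (Chen et al., 2026a). For stabilizer states, the discrete analogues of Gaussian states, adaptive single-copy measurements attain the optimal rate (Bittel et al., 2026).

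Lower bounds against all adaptive single-copy measurements are known for finite-dimensional testing and tomography (Chen et al., 2021, 2023; Nayak and Zhou, 2026). They exploit the fact that each copy reveals little. In our problem, one copy can reveal a constant fraction of the unknown bits, so a different argument is needed.

We use two ideas from other areas. The first is the $L^4$ argument of Fefferman (1973) and Córdoba (1977), together with the Whitney decomposition from bilinear restriction theory (Tao et al., 1998). The second, due to Price and Woodruff (2013) in adaptive sparse recovery, is to bound the factor by which each measurement can multiply the learner's information.

### 1.2 Contributions

We show that no single-copy protocol for Gaussian states is energy-independent. Learning pure states of one mode requires $(\frac12-o(1))\log_2\log E$ copies, and with a constant number $B$ of batches it requires $(\log E)^{1/B-o(1)}$ copies. For $m\ge2$ and large $E$, we prove a lower bound of $\Omega(\frac{m}{\log m}\log\log E)$, which holds even when the mean is known. A small refinement of the protocol of Bittel et al. (2025) gives the upper bound $O(m\log\log E+m^3/\epsilon^2)$.

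Our hard states are either mixed or have an unknown mean, and we show that one of these features is necessary. We give an energy-independent, non-adaptive single-copy protocol for pure states with zero mean, on any number of modes. This yields an unbounded separation between one-copy and two-copy measurements for learning pure Gaussian states.

## 2 PROBLEM SETUP

A system of $m$ modes has Hilbert space $L^2(\mathbb R^m)$, with positions $\hat x_j$ and momenta $\hat p_j=-i\partial_j$ collected in a vector $\hat r$. In the Gaussian state $\rho(\mu,V)$, each observable $w^\top\hat r$ has law $\mathcal N(w^\top\mu,\frac12w^\top Vw)$. The energy is $\frac14\operatorname{tr}V+\frac12|\mu|^2$, and the state is *centered* if $\mu=0$. We identify a unit vector with its pure state.

We use the following standard facts (Serafini, 2017), where $\Omega$ is the symplectic form.

- Every $V\succ0$ has a Williamson decomposition $V=SDS^\top$, with $S$ symplectic and $D$ a positive diagonal matrix commuting with $\Omega$. It describes a state if and only if $D\succeq I$, and a pure state if and only if $D=I$.
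- For every pure covariance $\Gamma$, there is a single-copy Gaussian measurement with outcome law $\mathcal N(\mu,\frac12(V+\Gamma))$. We call $\Gamma$ its *seed*.
- Displacing $\rho(\mu,V)$ by a random $\mathcal N(0,\frac12\Delta)$ vector produces $\rho(\mu,V+\Delta)$.
- Every Gaussian state has a Gaussian purification.

A *single-copy protocol* measures each copy with a positive operator-valued measure (POVM) on a countably generated outcome space. The POVM may depend on earlier outcomes and on internal randomness. The protocol uses $B$ *batches* if the copies form $B$ consecutive groups, and each POVM depends only on outcomes from earlier groups. The size of a group may also depend on those outcomes.

A protocol *learns* a class to accuracy $\epsilon$ if, for every $\rho$ in the class, its output $\hat\rho$ satisfies
$$d(\rho,\hat\rho):=\tfrac12\|\rho-\hat\rho\|_1\le\epsilon$$
with probability at least $\frac23$.

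Let a POVM $M$ have outcome laws $P$ and $Q$ on states $\rho$ and $\sigma$. We write
$$\chi_M(\rho,\sigma)=\int\frac{dP}{dQ}\,dP,$$
with the value $\infty$ unless $P\ll Q$. By Jensen's inequality, $\mathrm{KL}(P\|Q)\le\log\chi_M(\rho,\sigma)$.

Throughout, $E\ge16$, $\epsilon\le\frac13$ and $\|\xi\|_{V^{-1}}^2=\xi^\top V^{-1}\xi$. Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive absolute constants that may change between lines.

## 3 GENERAL GAUSSIAN STATES

### 3.1 Upper Bound

For a Williamson decomposition $V=SDS^\top$, let $\Phi(V)=SS^\top$, which is a pure covariance. Algorithm 1 repeatedly fits the seed to the outcomes of the most recent batch. It is essentially the protocol of Bittel et al. (2025). Our only improvement is to analyze it in expectation, which removes the triple logarithm and makes the bound tight for fixed $m$.

> **Algorithm 1: Batched seed refinement**
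>
> 1. Set $\Gamma_0=I$, $B=\lceil\log_2\log(4E)\rceil$ and $\eta=c\epsilon/m$.
> 2. For $i=1,\dots,B$, measure $4m+1$ copies with seed $\Gamma_{i-1}$. Let $\hat\Sigma_i$ be their sample covariance, and set $\Gamma_i=\Phi(\hat\Sigma_i)$.
> 3. Measure $\lceil Cm/\eta^2\rceil$ copies with seed $\Gamma_B$, and compute their sample mean $\hat\mu$ and covariance $\hat\Sigma$.
> 4. Set $\hat V=2\hat\Sigma/(1-\eta)-\Gamma_B$. Return $\rho(\hat\mu,\hat V)$, or the vacuum if $\hat V$ does not describe a state.

**Proposition 1.** *Algorithm 1 learns $m$-mode Gaussian states of energy at most $E$ to accuracy $\epsilon$ from $O(m\log\log E+m^3/\epsilon^2)$ copies.*

Appendix A.1 contains the proof. Up to a constant factor, each batch replaces the mismatch between the seed and the state by its square root.

### 3.2 Lower Bound

We now show that this square root limits every single-copy measurement. Fix a unit vector $g\in L^2(\mathbb R)$ supported in $[-\frac12,\frac12]$, and define
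$$\psi_\theta(x)=g(x)e^{i(ax^2+bx)},\qquad\theta=(a,b)\in\mathbb R^2.\tag{1}$$
The next lemma says that when $\theta$ is uncertain at scale $W^2$, a measurement reveals only $O(\log\log W)$ bits about its digits below scale $W$.

**Lemma 1.** *Let $W=2^L$ for an integer $L\ge1$. There are states $(\sigma_\theta)_{\theta\in\mathbb R^2}$, depending only on $g$ and $W$, with the following property. For every POVM $M$, every $\theta'\in[-W,W]^2$, and every axis-parallel rectangle $\mathcal R$ whose sides are both at least $W^2$,*
$$\frac1{|\mathcal R|}\int_{\mathcal R}\chi_M(\psi_{\theta+\theta'},\sigma_\theta)\,d\theta\le CL^2.$$

We prove this in Appendix A.2, by viewing the amplitude of each outcome as the Fourier transform of a measure on the parabola. The lemma leads to our two main results.

**Theorem 1.** *Suppose that a single-copy protocol learns pure one-mode Gaussian states of energy at most $E$ to accuracy $\frac13$, using $B$ batches of at most $N$ copies each. Then*
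$$(2N+2)^B\ge\frac{c\log E}{\log\log E}.$$
*In particular, every single-copy protocol for this task needs $(\frac12-o(1))\log_2\log E$ copies.*

**Theorem 2.** *Let $m\ge2$. If a single-copy protocol learns centered $m$-mode Gaussian states of energy at most $E$ to accuracy $\frac13$ from $n$ copies, then*
$$n\ge(m-1)\left(\frac{\log\log E-\log\log\log E}{\log(2m)}-C\right).$$

Both theorems are proved in Appendix A.3. We write the parameter as a sum of independent pieces, each on roughly the square root of the previous scale, and condition on one more piece after each stage. Lemma 1 controls the information about the remaining pieces. For Theorem 2, the extra modes supply random covariates that make a single piece last for $m-1$ adaptive measurements.

Together with Proposition 1, these results show that the single-copy sample complexity is $\Theta(\log\log E)$ for all fixed $m$ and $\epsilon$.

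**Remark 1.** Theorem 1 is consistent with the energy independence of the canonical phase measurement. That measurement records an angle about a fixed point of phase space, so it requires a known center. An unknown mean can be cancelled by interfering two copies. Theorem 1 shows that no single-copy procedure can replace this step at an energy-independent cost.

## 4 CENTERED PURE STATES

Every centered pure Gaussian state has the form
$$\varphi_{A,S}(x)=\pi^{-m/4}(\det S)^{1/4}\exp\big(-\tfrac12x^\top(S-iA)x\big),$$
where $A$ and $S\succ0$ are real symmetric matrices. We measure the direction of $x$, together with the variable conjugate to $|x|^2/2$. Formally, for a unit vector $u$ and $y\in\mathbb R$, let
$$(\mathcal V\varphi)(u,y)=\frac1{\sqrt{2\pi}}\int_0^\infty\varphi(\sqrt{2s}\,u)\,(2s)^{(m-2)/4}e^{-isy}\,ds.\tag{2}$$
Polar coordinates and Plancherel's theorem show that $\mathcal V$ is an isometry into $L^2(\mathbb S^{m-1}\times\mathbb R)$. It therefore defines a POVM with outcome density $|\mathcal V\varphi|^2$.

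**Theorem 3.** *Applying the measurement (2) to $O(m^3/\epsilon^2)$ copies suffices to learn all centered pure $m$-mode Gaussian states to accuracy $\epsilon$, with no bound on their energy.*

The proof appears in Appendix A.4. The measurement is covariant under linear changes of variables and multiplication by quadratic phases. These operations can take any centered pure state to the vacuum, so all such states are equally hard to estimate. We use a minimum distance estimator, and do not claim that it is computationally efficient.

### 4.1 Extension to Unknown Means

**Corollary 1.** *Two batches of measurements, each measurement acting on at most two copies, suffice to learn all pure $m$-mode Gaussian states to accuracy $\epsilon$ from $O(m^3/\epsilon^2)$ copies.*

*Proof.* A balanced beam splitter maps $\rho(\mu,V)^{\otimes2}$ to $\rho(0,V)\otimes\rho(\sqrt2\mu,V)$. Apply Theorem 3 to the first factor. With probability at least $0.9$, its proof gives a pure covariance $\hat V\preceq CV$ with $d(\rho(0,\hat V),\rho(0,V))\le\epsilon/2$.

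Next, measure $O(m/\epsilon^2)$ fresh copies with seed $\hat V$. Their sample mean satisfies $\|\hat\mu-\mu\|_{V^{-1}}\le\epsilon/2$ with probability at least $0.9$. By the triangle inequality and (3) below, $\rho(\hat\mu,\hat V)$ is then within $\epsilon$ of the true state. ∎

## 5 CONCLUSION

Without quantum memory, learning Gaussian states on a fixed number of modes takes $\Theta(\log\log E)$ copies, even when arbitrary measurements are available. For pure states, the dependence on $E$ disappears if the mean is known or if two copies can be measured together. Our bounds on the coefficient of $\log\log E$ differ by a factor of order $\log m$, and we have not shown that the batch tradeoff in Theorem 1 is tight for constant $B$.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Proposition 1 (Upper Bound for General States)

We first show that for $\Delta\succeq0$,
$$d\big(\rho(\mu+\xi,V+\Delta),\rho(\mu,V)\big)\le\|\xi\|_{V^{-1}}+C\operatorname{tr}(V^{-1}\Delta).\tag{3}$$
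Let $\tilde V$ be the covariance of a Gaussian purification. The vector $\tilde\xi=\tilde V\binom{V^{-1}\xi}{0}$ has first block $\xi$, and $\|\tilde\xi\|_{\tilde V^{-1}}=\|\xi\|_{V^{-1}}$. A Gaussian unitary maps the purification to the vacuum $|0\rangle$, and maps its displacements by $\pm\tilde\xi$ to coherent states $|{\pm\alpha}\rangle$ with $|\alpha|^2=\frac12\|\xi\|_{V^{-1}}^2$.

We have $d(|\alpha\rangle,|0\rangle)\le|\alpha|$. Split $|\alpha\rangle=e+o$ by the parity of the photon number. The equal mixture of $|{\pm\alpha}\rangle$ is $ee^*+oo^*$, where $\|o\|^2\le|\alpha|^2$ and $\|e-|0\rangle\|\le|\alpha|^2$. This mixture is therefore within $C|\alpha|^2$ of the vacuum.

Both bounds survive the partial trace. The first handles the shift of the mean. The second, averaged over a $\mathcal N(0,\frac12\Delta)$ displacement, handles the change of covariance. This proves (3).

If $V=SDS^\top$, then $\Omega V^{-1}\Omega^\top=SD^{-1}S^\top$. Hence $\Phi(V)$ is the matrix geometric mean of $V$ and $\Omega V^{-1}\Omega^\top$. This mean is monotone in both arguments, so for the true covariance $V$,
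$$c_1V\preceq V'\preceq c_2V\quad\Longrightarrow\quad\Phi(V')\preceq\sqrt{c_2/c_1}\,\Phi(V)\preceq\sqrt{c_2/c_1}\,V.\tag{4}$$

Let $s_i$ be the least $s\ge1$ with $\Gamma_i\preceq sV$. Since $\Omega V^{-1}\Omega^\top\preceq V\preceq4EI$, we have $s_0\le4E$. Let $\kappa_i$ be the condition number of $\hat\Sigma_i$ after whitening by $\frac12(V+\Gamma_{i-1})$. The whitened matrix is Wishart with dimension $2m$ and $4m$ degrees of freedom, so $\mathbb E\log\kappa_i\le C$ (Chen and Dongarra, 2005).

Since $V\preceq V+\Gamma_{i-1}\preceq2s_{i-1}V$, implication (4) gives $s_i\le\sqrt{2\kappa_is_{i-1}}$. It follows that
$$\mathbb E\log s_B\le2^{-B}\log(4E)+C\le1+C.$$
By Markov's inequality, $\Gamma_B\preceq CV$ with probability at least $0.9$.

Put $\Sigma=\frac12(V+\Gamma_B)$. Gaussian mean and covariance estimation give
$$(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma,\qquad\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\eta$$
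with probability at least $0.9$. On both events, $V\preceq\hat V\preceq(1+C\eta)V$ and $\|\hat\mu-\mu\|_{V^{-1}}\le C\eta$. By (3), the error is at most $Cm\eta\le\epsilon$. ∎

### A.2 Proof of Lemma 1 (Information at Fine Scales)

**Reference states.** For $0\le j\le L$, let $\mathcal D_j$ partition $[-\frac12,\frac12)$ into intervals of length $2^{-j}$. For an interval $\tau$ with length $\delta$ and left endpoint $x_\tau$, define
$$T_\tau(a,b)=\frac1W(\delta a,\ b+2x_\tau a),\qquad Q_\tau=T_\tau^{-1}[-1,1]^2.$$
Since $1/W\le\delta\le1$ and $|x_\tau|\le\frac12$,
$$[-W,W]^2\subseteq2Q_\tau,\qquad Q_\tau\subseteq[-2W^2,2W^2]^2.\tag{5}$$

Let $\omega(s)=\pi^{-1}(1+|s|^2)^{-2}$, which is a probability density on $\mathbb R^2$. Set
$$\sigma_{\tau,\theta}=\int|\mathbf 1_\tau\psi_{\theta+T_\tau^{-1}s}\rangle\langle\mathbf 1_\tau\psi_{\theta+T_\tau^{-1}s}|\,\omega(s)\,ds,\qquad\sigma_\theta=\frac1L\sum_{j=1}^L\sum_{\tau\in\mathcal D_j}\sigma_{\tau,\theta}.$$
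Each $\sigma_{\tau,\theta}$ has trace $\|\mathbf 1_\tau g\|^2$, so $\sigma_\theta$ is a state.

Fix $\phi\in L^2(\mathbb R)$, and write
$$u(\theta)=\langle\phi,\psi_\theta\rangle,\quad u_\tau(\theta)=\langle\phi,\mathbf 1_\tau\psi_\theta\rangle,\quad q(\theta)=\langle\phi,\sigma_\theta\phi\rangle,\quad q_\tau(\theta)=\langle\phi,\sigma_{\tau,\theta}\phi\rangle.$$
Thus $q_\tau(\theta)=\int|u_\tau(\theta+T_\tau^{-1}s)|^2\omega(s)\,ds$. A bounded translation changes $\omega$ by at most a constant factor, so
$$c\,q_\tau(\theta)\le q_\tau(\theta+h)\le C\,q_\tau(\theta)\qquad\text{for }h\in2Q_\tau.\tag{6}$$
If $q_\tau$ vanishes anywhere, then $u_\tau\equiv0$, and we omit the corresponding terms below.

**Whitney decomposition.** Call two intervals of the same level *close* if they are equal or adjacent. For $1\le j\le L$, call $(\tau,\tau')\in\mathcal D_j^2$ *admissible* if their parents are close, and either $j=L$ or $\tau$ and $\tau'$ are not close.

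The admissible squares $\tau\times\tau'$ partition $[-\frac12,\frac12)^2$. Indeed, a point $(x,x')$ belongs to the first level at which its two intervals are not close, or to level $L$ if there is no such level. Each interval has at most six admissible partners, and partners satisfy $|x_\tau-x_{\tau'}|\le3\delta$.

**A local bilinear estimate.** We claim that for every admissible pair and every $\theta$,
$$\frac1{|Q_\tau|}\int_{\theta+Q_\tau}|u_\tau u_{\tau'}|^2\le C\,q_\tau(\theta)\,q_{\tau'}(\theta).\tag{7}$$
Substitute $x=x_\tau+\delta\xi$ and $(a,b)=T_\tau^{-1}s$, and put $H=W\delta\ge1$. Then
$$ax^2+bx=ax_\tau^2+bx_\tau+H(s_1\xi^2+s_2\xi).$$
Up to a factor of modulus one, $u_\tau(\theta+T_\tau^{-1}s)$ and $u_{\tau'}(\theta+T_\tau^{-1}s)$ therefore equal
$$v_k(s)=\int F_k(\xi)e^{iH(s_1\xi^2+s_2\xi)}\,d\xi,\qquad k=1,2.$$
Here $F_k\in L^1$ is supported on a unit interval $J_k\subseteq[-3,4]$. If $j<L$, the intervals $J_1$ and $J_2$ are at distance at least one. If $j=L$, then $H=1$.

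Fix a Schwartz function $\zeta$ with $|\zeta|\ge1$ on $[-1,1]^2$ and with Fourier support in the unit disk. The Fourier transform of $\zeta v_k$ is supported in the unit neighborhood $S_k$ of the arc $\{H(\xi^2,\xi):\xi\in J_k\}$. Apply Plancherel's theorem, and then Cauchy–Schwarz to the convolution of the two transforms. This gives
$$\|\zeta v_1\cdot\zeta v_2\|_2^2\le C\sup_w|S_1\cap(w-S_2)|\;\|\zeta v_1\|_2^2\,\|\zeta v_2\|_2^2.\tag{8}$$

The supremum is bounded by a constant. This is immediate when $H=1$. Otherwise, any point of $S_1\cap(w-S_2)$ is within distance one of some $H(\xi_1^2,\xi_1)$, where $\xi_k\in J_k$ and
$$\big|H(\xi_1^2+\xi_2^2,\ \xi_1+\xi_2)-w\big|\le2.$$
Thus $w$ determines both $\xi_1+\xi_2$ and $(\xi_1-\xi_2)^2=2(\xi_1^2+\xi_2^2)-(\xi_1+\xi_2)^2$ to within $C/H$. The difference $\xi_1-\xi_2$ has a fixed sign and magnitude at least one. Hence $w$ also determines $\xi_1$ to within $C/H$, and the intersection has bounded diameter.

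Since $|\zeta|^2\le C\omega$, we have $\|\zeta v_1\|_2^2\le Cq_\tau(\theta)$. The map $T_{\tau'}T_\tau^{-1}$ is a shear with coefficient at most six, so it preserves area and changes $\omega$ by at most a constant factor. Therefore $\|\zeta v_2\|_2^2\le Cq_{\tau'}(\theta)$, and (8) implies (7).

**Summation.** All sums in this step are over admissible pairs. We have $|u|^2=\sum u_\tau\overline{u_{\tau'}}$ and $\sum q_\tau\le6Lq$. By Cauchy–Schwarz,
$$\frac{|u|^4}{q}\le6L\sum\frac{|u_\tau u_{\tau'}|^2}{q_\tau}.$$
Let $\mathcal R^+=\mathcal R+[-2W^2,2W^2]^2$, so that $|\mathcal R^+|\le25|\mathcal R|$. Fubini's theorem and (5)–(7) give
$$\int_{\mathcal R}\frac{|u_\tau u_{\tau'}|^2}{q_\tau}\le\int_{\mathcal R^+}\left(\frac1{|Q_\tau|}\int_{\theta+Q_\tau}\frac{|u_\tau u_{\tau'}|^2}{q_\tau}\right)d\theta\le C\int_{\mathcal R^+}q_{\tau'}.$$
Summing yields $\int_{\mathcal R}|u|^4/q\le CL^2\int_{\mathcal R^+}q$. We apply this to $\mathcal R+\theta'$, and use $q(\theta)\ge c\,q(\theta+\theta')$ from (5) and (6), to obtain
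$$\int_{\mathcal R}\frac{|u(\theta+\theta')|^4}{q(\theta)}\,d\theta\le CL^2\int_{\mathcal R^++\theta'}q.\tag{9}$$

**General measurements.** Suppose first that $M$ has countably many elements, all of the form $|\phi\rangle\langle\phi|$. The corresponding values of $q(\theta)$ sum to one, so summing (9) over the outcomes proves the lemma.

A finite POVM $(M_y)$ can be refined to this form using the vectors $M_y^{1/2}e_k$, where $(e_k)$ is an orthonormal basis. Refinement cannot decrease $\chi_M$, so the lemma holds for finite POVMs. For a general POVM, $\chi_M$ is the increasing limit of its values along a refining sequence of finite partitions that generates the outcome $\sigma$-algebra. Monotone convergence completes the proof. ∎

### A.3 Proof of Theorems 1 and 2 (Lower Bounds)

We need one further property of the states (1).

**Lemma 2.** *Let $\bar\psi_a$ be the average of the state $\psi_{(a,\beta)}$, where $\beta$ has the Cauchy density $K/(\pi(K^2+\beta^2))$. If $|a|\le K$, then $\bar\psi_a\preceq3\bar\psi_0$.*

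*Proof.* Let $w(x)=e^{ia\min\{x^2,1/4\}}$, and define $\|f\|_K^2=\int(|f'|^2+K^2|f|^2)$ for $f\in H^1(\mathbb R)$. By Plancherel's theorem and duality, every $\phi$ satisfies
$$\langle\phi,\bar\psi_a\phi\rangle=2K\sup_{f\ne0}\frac{|\int\bar\phi\,g\,wf|^2}{\|f\|_K^2}.$$
Since $|w|=1$ and $|w'|\le K$, we have $\|wf\|_K^2\le3\|f\|_K^2$. Using $wf$ as the test function in the same formula for $a=0$ proves the claim. ∎

**Stages.** Write $\ell=\log E$. We organize the protocol into $B$ stages of $N$ copies, padding with trivial measurements.

- For Theorem 1, the stages are the batches. Set $k=D=1$ and $\Lambda=C\log\ell$.
- For Theorem 2, set $N=k=m-1$ and $B=\lfloor n/N\rfloor+1$. A stage consists of $N$ consecutive copies, which may be measured adaptively. Set $D=\ell^3$ and $\Lambda=Cm\log\ell$.

In both cases, we will prove
$$(2N+2)^B\Lambda\ge c\ell.\tag{10}$$
This is the first claim of Theorem 1, and its second claim is the case $N=1$, $B=n$. For Theorem 2, (10) gives $(2m)^{B+1}\ge c\ell/\log\ell$. The stated bound then follows from $n\ge(m-1)(B-1)$.

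We may assume that $E$ is large, that $(2N+2)^B\le\ell$, and that $2^{-B}\ell\ge100\log\ell$, since (10) is immediate otherwise. In particular, $NB\le\ell$ and $2m\le\ell$.

**Hard states.** Let $\lambda=\lfloor2^{-B}\ell/3\rfloor$, and define $4K_i=2^{\lambda2^{B-i}}$ for $0\le i\le B$. These scales satisfy
$$K_{i-1}=(2K_i)^2,\qquad\sum_{j\ge i}K_j\le2K_i,\qquad4K_0\le E^{1/3}.$$
Draw independent variables $\Theta_i=(a_i,b_i)$ uniformly from $[0,K_i]\times[0,K_i/D]^k$, and put $(a,b)=\sum_{i=0}^B\Theta_i$.

Let $g_0$ be the square root of the $\mathcal N(0,\ell^{-2})$ density, and let $G_{a,\beta}(x)=g_0(x)e^{i(ax^2+\beta x)}$. The hard state is defined as follows.

- For Theorem 1, it is the pure Gaussian state $G_{a,b}$.
- For Theorem 2, it is the average over $z\sim\mathcal N(0,I_k)$ of the product of $G_{a,z^\top b}$ with a $k$-mode coherent state of mean position $K_0z$ and mean momentum zero. This is a centered Gaussian state displaced by a centered Gaussian vector, so it is centered and Gaussian.

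In either case, the energy is at most $C(mK_0^2+\ell^2)\le E$.

**Reduction to estimating $a$.** For Theorem 1, consider the observable $T=\hat p-2a\hat x-b$. For Theorem 2, take $T=\hat p-2a\hat x-b^\top\hat x'/K_0$, where $\hat x'$ lists the positions of the $k$ extra modes.

In the hard state with parameters $(a,b)$, the law of $T$ is Gaussian with mean zero and variance at most $\ell^2$. In a hard state with $|\tilde a-a|\ge\ell^3$, it is Gaussian with variance at least $4(\tilde a-a)^2/\ell^2\ge4\ell^4$. The event $|T|\le\ell^{3/2}$ then shows that the two states are at distance $1-o(1)>\frac23$.

Choose a hard state within distance $\frac13$ of the protocol's output, if there is one, and call its first parameter $\hat a$. Then $|\hat a-a|<\ell^3$ with probability at least $\frac23$.

**Reduction to the states (1).** For Theorem 1, put $z_j=1$ for every copy $j$. For Theorem 2, give the learner the independent vectors $z_j$ that generate its copies. It can then prepare the coherent states itself, so it suffices to give it the one-mode states $G_{a,z_j^\top b}$.

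In the latter case, let $Z$ be the $k\times k$ matrix whose rows are the vectors of one stage. By Gram–Schmidt, $|\det Z|$ is a product of $k$ chi-distributed variables, each of which is below $1/D$ with probability at most $1/D$. Also, $\mathbb P(\|z_j\|_1>D)\le k/D$. Outside an event of probability at most $NB(k+1)/D\le1/\ell$, all copies and stages therefore satisfy
$$\|z_j\|_1\le D,\qquad|\det Z|\ge D^{-k}.\tag{11}$$

Finally, replace $g_0$ by its normalized restriction $g$ to $[-\frac12,\frac12]$. This changes the joint state of all copies by at most $2\ell e^{-\ell^2/16}=o(1)$ in trace distance. By averaging, we can fix the vectors $z_j$, satisfying (11) in the case of Theorem 2, so that the protocol run on the states $\psi_{(a,z_j^\top b)}$ achieves
$$\mathbb P(|\hat a-a|<\ell^3)\ge0.6.\tag{12}$$

**Information required.** Let $Y_0$ be the internal randomness, and let $Y_t$ be the outcomes of stage $t$. Define the conditional mutual information
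$$\mathcal I_t=\mathsf I(\Theta_{\ge t};Y_{\le t}\mid\Theta_{<t}),$$
so that $\mathcal I_0=0$. If $\Theta_B$ were independent of $(Y_{\le B},\Theta_{<B})$, the event in (12) would have probability at most $2\ell^3/K_B$. The data processing inequality gives
$$\mathcal I_B\ge0.6\log\frac{K_B}{2\ell^3}-\log2\ge c\,2^{-B}\ell.\tag{13}$$

**Information gained in one stage.** Fix $1\le t\le B$. By the chain rule,
$$\mathsf I(\Theta_{\ge t};Y_{<t}\mid\Theta_{<t})\le\mathcal I_{t-1},\qquad\mathsf I(\Theta_{t-1};Y_{<t}\mid\Theta_{\ne t-1})\le\mathcal I_{t-1}.\tag{14}$$
Index the copies of this stage by $j=1,\dots,N$, and let $M_j$ be the POVM applied to copy $j$. Split the parameter of that copy into
$$\theta_j=\sum_{i<t}(a_i,z_j^\top b_i),\qquad\theta'_j=\sum_{i\ge t}(a_i,z_j^\top b_i).$$

Take the states $\sigma_\theta$ from Lemma 1 with $W=2K_t$. Then $L\le\ell$, $\theta'_j\in[-W,W]^2$ and $W^2=K_{t-1}$. Put $\chi_j=\chi_{M_j}(\psi_{\theta_j+\theta_j'},\sigma_{\theta_j})$.

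Running the stage on the states $\sigma_{\theta_j}$ defines a law for $Y_t$ that depends only on $(\Theta_{<t},Y_{<t})$. The expected KL divergence to this law is an upper bound on $\mathsf I(\Theta_{\ge t};Y_t\mid\Theta_{<t},Y_{<t})$. The chain rule for KL divergence and the first part of (14) now give
$$\mathcal I_t\le\mathcal I_{t-1}+\sum_{j=1}^N\mathbb E\log\chi_j.\tag{15}$$

Fix values of $Y_{<t}$ and $\Theta_{\ne t-1}$. Let $\mathbb P^0$ be the law obtained by drawing $\Theta_{t-1}$ from its prior and then running stage $t$. We claim that
$$\mathbb E^0\chi_j\le e^\Lambda.\tag{16}$$

For Theorem 1, the POVM $M_j$ and the vector $\theta_j'$ are fixed, while $\theta_j$ is uniform on a square of side $W^2$. Thus (16) follows directly from Lemma 1.

For Theorem 2, put $K=K_{t-1}$ and $\beta=Zb_{t-1}$. The stage depends on $\Theta_{t-1}$ only through $(a_{t-1},\beta)$. We bound $\mathbb E^0\chi_j$ in three steps.

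1. By (11), $\beta$ is supported in $[-K,K]^k$ and has density at most $(D^2/K)^k$. The Cauchy density of scale $K$ is at least $1/(2\pi K)$ on $[-K,K]$. At the cost of a factor $(2\pi D^2)^k$, we may therefore take the coordinates of $\beta$ to be independent Cauchy variables.
2. Given $(a_{t-1},\beta_j)$, the copies before $j$ are now in a product of states of the form $\bar\psi_{a_{t-1}}$, with the fixed phases of each copy absorbed into its $g$. By Lemma 2, this product is dominated by $3^k$ times a fixed state. At the cost of a further factor $3^k$, we may take the earlier outcomes, and hence $M_j$, to be independent of $(a_{t-1},\beta_j)$.
3. The Cauchy density is at most a constant times a mixture of uniform densities on intervals of length $K=W^2$. Since $a_{t-1}$ is uniform on $[0,K]$, Lemma 1 bounds the remaining expectation by $C\ell^2$.

These steps give $\mathbb E^0\chi_j\le C\ell^2(6\pi D^2)^k\le e^\Lambda$, which proves (16).

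The true conditional law differs from $\mathbb P^0$ only in the marginal of $\Theta_{t-1}$. By the second part of (14), its KL divergence from $\mathbb P^0$ is at most $\mathcal I_{t-1}$ on average. The Donsker–Varadhan inequality and (16) imply $\mathbb E\log\chi_j\le\mathcal I_{t-1}+\Lambda$. Substituting into (15) gives
$$\mathcal I_t+\Lambda\le(N+1)(\mathcal I_{t-1}+\Lambda).$$
Hence $\mathcal I_B\le(N+1)^B\Lambda$, and comparison with (13) proves (10). ∎

### A.4 Proof of Theorem 3 (Upper Bound for Centered Pure States)

**Outcome law.** For a symmetric matrix $\Delta$, write $\Delta_u=u^\top\Delta u$. Evaluating the gamma integral in (2) shows that the outcome law $P_{A,S}$ has density
$$p_{A,S}(u,y)=c_m\sqrt{\det S}\,\big(S_u^2+(y-A_u)^2\big)^{-(m+2)/4},$$
where $c_m$ depends only on $m$. Thus $u$ is the direction of a $\mathcal N(0,S^{-1})$ vector, with density $\sqrt{\det S}\,S_u^{-m/2}$ relative to the uniform law. Given $u$, we have
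$$y=A_u+\sqrt{2/m}\,S_uX,$$
where $X$ has Student's distribution with $m/2$ degrees of freedom.

**Estimator.** Each set $\{p_{A,S}>p_{A',S'}\}$ has the form
$$\big\{(u,y):\ \gamma\big((S'_u)^2+(y-A'_u)^2\big)>S_u^2+(y-A_u)^2\big\}$$
for some $\gamma>0$. This is one polynomial inequality of degree three in $O(m^2)$ parameters, so these sets have VC dimension $O(m^2)$ (Goldberg and Jerrum, 1995).

When the comparison sets of a family of densities have VC dimension $v$, the minimum distance estimator returns a member of the family with expected total variation error $O(\sqrt{v/n})$ (Devroye and Lugosi, 2001). With probability at least $0.9$, we therefore obtain parameters satisfying
$$\eta:=\mathrm{TV}(P_{A^\star,S^\star},P_{\hat A,\hat S})\le Cm/\sqrt n,\tag{17}$$
where $(A^\star,S^\star)$ are the true parameters. We output $\varphi_{\hat A,\hat S}$.

**Normalization.** Let $R=(S^\star)^{1/2}$. The bijection
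$$(u,y)\mapsto\left(\frac{Ru}{|Ru|},\ \frac{y-A^\star_u}{|Ru|^2}\right)$$
maps $P_{A,S}$ to the law with parameters $\big(R^{-1}(A-A^\star)R^{-1},\,R^{-1}SR^{-1}\big)$. The same change of parameters is implemented by a Gaussian unitary, namely multiplication by $e^{-ix^\top A^\star x/2}$ followed by a linear change of variables. Total variation and trace distance are both preserved. We may therefore assume that the truth is $(0,I)$, and we write $(A,S)$ for the estimate.

**From total variation to parameters.** Let $u$ be uniform on the sphere. Writing a standard Gaussian vector as $u$ times an independent radius, and using Gaussian hypercontractivity, gives
$$\mathbb E\Delta_u^2=\frac{2\|\Delta\|_F^2+(\operatorname{tr}\Delta)^2}{m(m+2)},\qquad\mathbb E\Delta_u^4\le81(\mathbb E\Delta_u^2)^2.$$
By the Paley–Zygmund inequality,
$$\mathbb E\min\{1,|\Delta_u|\}\ge c\min\left\{1,\frac{\|\Delta\|_F+|\operatorname{tr}\Delta|}{m}\right\}.\tag{18}$$

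Put $s=(\det S)^{1/m}$. Comparing the marginals of $u$, and using $|w^{-m/2}-1|\ge c\min\{1,m|w-1|\}$ for $w>0$, we obtain
$$\eta\ge c\,\mathbb E\min\{1,\ m|S_u/s-1|\}.\tag{19}$$

By the triangle inequality, the expected total variation between the two conditional laws of $y$ is at most $2\eta$. The density of $X$ is bounded below on $[-2,2]$, uniformly in $m$. If $F$ is its distribution function, then for $\alpha\in\mathbb R$ and $\beta>0$,
$$\mathrm{TV}(X,\alpha+\beta X)\ge\max_{w=\pm1}|F(\alpha+\beta w)-F(w)|\ge c\min\{1,|\alpha|+|\beta-1|\}.$$
It follows that
$$\eta\ge c\,\mathbb E\min\{1,\ \sqrt m\,|A_u|+|S_u-1|\}.\tag{20}$$

When $\eta$ is below a small constant, (18)–(20) give
$$\|S/s-I\|_F\le C\eta,\qquad|\operatorname{tr}(S)/m-1|\le C\eta,\qquad\|A\|_F\le C\sqrt m\,\eta.$$
The first two bounds imply $|s-1|\le C\eta$, and hence $\|S-I\|_F\le C\sqrt m\,\eta$. Taking $n=\lceil Cm^3/\epsilon^2\rceil$ in (17) makes both $\|A\|_F$ and $\|S-I\|_F$ at most $\epsilon$.

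**From parameters to trace distance.** Let $s_j\ge\frac12$ be the eigenvalues of $S$, and let $\alpha_j$ be those of $(I+S)^{-1/2}A(I+S)^{-1/2}$. A Gaussian integral gives
$$|\langle\varphi_{0,I},\varphi_{A,S}\rangle|^{-4}=\frac{|\det(\frac12(I+S-iA))|^2}{\det S}=\prod_j\left(1+\frac{(s_j-1)^2}{4s_j}\right)(1+\alpha_j^2)\le e^{2\epsilon^2}.$$
Therefore $d(\varphi_{0,I},\varphi_{A,S})^2\le1-e^{-\epsilon^2}\le\epsilon^2$.

Finally, in the normalized coordinates, the true covariance is $I$ and the estimated covariance has blocks $S^{-1}$, $S^{-1}A$, $AS^{-1}$ and $S+AS^{-1}A$. These blocks have bounded norm, so $\hat V\preceq CV$, as used in Corollary 1. ∎
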